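# The Crossover Point Between Breadth-First Search and Restarting Random Walks on Undirected Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Breadth-first search (BrFS) detects duplicate states and restarting random walks (RRW) do not, so transpositions are usually thought to favour BrFS. We test this belief using the *crossover point*: the number of uniformly placed goals at level $d$ that unbiased RRW, with its best constant restart depth, needs to match BrFS in expected goal tests. On directed trees with a constant branching factor, this number is linear in $d$. We study infinite, connected, undirected, vertex-transitive graphs of finite degree. We prove that the crossover point stays bounded as $d$ grows if and only if the graph has polynomial growth of degree $k\ge3$. The best bound attainable at degree $k$ is asymptotic to $k/2$ for large $k$. Eight goals suffice at every large level of the three-dimensional grid, while the square grid needs $\Theta(\log d)$. On Cayley graphs of non-elementary hyperbolic groups, the crossover point is either linear or exponential, and it can be exponential even when all cycles are long.

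## 1 Introduction

Greedy planners need a way to leave regions in which their heuristic gives no guidance. Enforced hill-climbing uses *breadth-first search (BrFS)* for this purpose (Hoffmann and Nebel 2001). Other planners use *restarting random walks (RRW)* (Nakhost and Müller 2009).

Platnick and Valenzano (2024) compared the two methods on directed trees with a constant branching factor. They showed that RRW catches up with BrFS once the number of goals reaches a *crossover point* that is linear in the goal level $d$. A tree has no *transpositions*, meaning different paths to the same state. Since only BrFS detects them, those authors expected BrFS to do better when goals are few or transpositions are many.

We ask what transpositions actually do to the crossover point, and in particular whether they can lower it. To separate their effect from that of irregular branching, we use infinite undirected graphs that look the same from every vertex. The walks are unbiased, and their restart depth may be chosen to suit the goal level.

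Our main result is that a bounded number of goals suffices at all large levels exactly when the graph has polynomial growth of degree at least 3. Such graphs have exponentially many paths leading to polynomially many states. At the other extreme, a graph that looks like a tree to any fixed depth can have an exponential crossover point. The table lists our results for uniformly placed goals and large $d$.

| Undirected vertex-transitive graph | Crossover point |
|---|---|
| Linear growth | RRW never catches up |
| Quadratic growth | $\Omega(\log d)$, and $\Theta(\log d)$ on $\mathbb Z^2$ |
| Polynomial growth of degree $k\ge3$ | $O(1)$, and at most 8 on $\mathbb Z^3$ |
| Superpolynomial growth | unbounded |
| Exponential growth | $\Omega(d)$ for infinitely many $d$ |
| Cayley graph of a non-elementary hyperbolic group | $\Theta(d)$ or $e^{\Theta(d)}$ |

We also show that the best eventual bound among graphs of growth degree $k$ is asymptotic to $k/2$ as $k\to\infty$. We end with the practical meaning and limits of these results.

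## 2 Preliminaries

This section fixes the model and states the published results that we use.

Throughout, $G$ is an infinite, connected, undirected graph of finite degree $b$. It is *vertex-transitive*: some automorphism maps any given vertex to any other. The standard examples are Cayley graphs of groups, in which the same reversible actions are available in every state.

The search starts at a vertex $o$. The *level* of $x$ is $|x|=\operatorname{dist}(o,x)$. Let $S_d$ be the set of vertices at level $d$, let $N_d=|S_d|$, and let $M_d=N_0+\dots+N_d$. Unless stated otherwise, the goal set $A$ is a uniformly random $g$-element subset of $S_d$, drawn once before the search. Runtime is the number of goal tests. The symbols $c$ and $C$ denote positive constants that depend only on $G$ and may change between lines.

### Breadth-First Search (BrFS)

BrFS tests vertices in order of level, each at most once. Its runtime $B$ has mean $M_{d-1}+(N_d+1)/(g+1)$ (Platnick and Valenzano 2024). We only need that $M_{d-1}<B\le M_d$ for every placement of the goals.

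### Constant-Depth Restarting Random Walks (RRW)

A random walk $X_0=o,X_1,\dots$ moves to a uniformly chosen neighbour at each step. RRW tests $o$ once, tests each vertex it steps to, and restarts from $o$ every $t$ steps. Let $R_t$ be its runtime, and let $s_A$ be the probability that one walk of length $t$ visits $A$. Given $A$, the number of walks is geometric, so

$$\frac1{s_A}\le 1+t\Big(\frac1{s_A}-1\Big)\le \mathbb E[R_t\mid A]\le 1+\frac t{s_A}.\tag{1}$$

The *crossover point* $g^*(d)$ is the least $g\le N_d$ such that $\mathbb E[R_t]\le\mathbb E[B]$ for some $t$. It is $\infty$ if there is no such $g$. We call it *bounded* if $\limsup_{d\to\infty}g^*(d)<\infty$. Each of our upper bounds shows that $\mathbb E[R_t]\le M_{d-1}$, so RRW remains faster when more goals are added.

Let $p_n(x,y)$ be the $n$-step transition probability. Define

$$U_t(x,y)=\sum_{n=0}^tp_n(x,y),\qquad Q_t(A)=\max_{x\in A}\sum_{y\in A}U_t(x,y),$$

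and write $U=U_\infty$ and $Q=Q_\infty$.

### Graphs of Polynomial Growth

$G$ has *polynomial growth* if $M_d$ is bounded by a polynomial in $d$. The following facts then hold.

**(P1)** $M_d=\Theta(d^k)$ for an integer $k\ge1$, called the *growth degree* (Gromov 1981; Trofimov 1985). Also, $N_d/M_d\to0$ (Tessera 2007).

**(P2)** For $n\ge1$ and $r=\operatorname{dist}(x,y)$,

$$p_n(x,y)\le Cn^{-k/2}e^{-r^2/(Cn)}.$$

If also $n\ge r$, then

$$p_n(x,y)+p_{n+1}(x,y)\ge cn^{-k/2}e^{-Cr^2/n}.$$

Hebisch and Saloff-Coste (1993) proved (P2) for groups. It extends to vertex-transitive graphs by Trofimov (1985) and Delmotte (1999). On $\mathbb Z^k$ we also use the local central limit theorem (Lawler and Limic 2010).

### Hyperbolic Groups

A finitely generated group is *hyperbolic* if, in its Cayley graph, each side of every shortest-path triangle lies within a fixed distance of the other two. It is *non-elementary* if it has no cyclic subgroup of finite index, and *virtually free* if it has a free subgroup of finite index. With $H$ denoting entropy in nats, define

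$$v=\lim\frac{\ln M_d}d,\qquad \ell=\lim\frac{\mathbb E|X_n|}n,\qquad h=\lim\frac{H(X_n)}n.$$

The following facts hold on any Cayley graph of a non-elementary hyperbolic group.

**(H1)** $v>0$, and both $N_d$ and $M_d$ are $\Theta(e^{vd})$ (Coornaert 1993).

**(H2)** $p_n(x,y)\le\rho^n$ for some $\rho<1$, since the group is non-amenable (Kesten 1959).

**(H3)** $\ell>0$, and for each $r<\ell$ there is $\kappa>0$ with $\mathbb P[|X_n|\le rn]\le e^{-\kappa n}$ for all $n$ (Gouëzel 2022, Theorems 1.1 and 1.2).

**(H4)** $h\le\ell v$, with equality if and only if $U(o,x)=\Theta(e^{-v|x|})$ (Blachère, Haïssinsky, and Mathieu 2011). Equality requires the group to be virtually free. See Theorems 1.2 and 1.5 of Gouëzel, Mathéus, and Maucourant (2018).

## 3 General Expected Runtime Analysis

We first bound the runtime of RRW without any assumption on growth. The upper bound is a standard first-visit estimate.

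**Theorem 3.1.** *Let $A$ be finite and nonempty. A walk from any vertex $z$ visits $A$ within $t$ steps with probability at least $\sum_{x\in A}U_t(z,x)/Q_t(A)$.*

*Proof.* The numerator is the expected number of visits to $A$ by time $t$. Given that a first visit occurs by then, the Markov property bounds the expected number of visits by $Q_t(A)$. ∎

**Corollary 3.2.** *If $U(o,o)<\infty$ and $U_t(o,x)\ge u>0$ for all $x\in S_d$, then*

$$\mathbb E[R_t]\le1+U(o,o)\,\mathbb E\Big[\frac t{\sum_{x\in A}U_t(o,x)}\Big]+\frac{t\,g\,Q(S_d)}{u\,N_d}.$$

*Proof.* We have $Q_t(A)\le U(o,o)+Z$, where $Z$ sums $U(x,y)$ over ordered pairs of distinct goals. A given pair lies in $A$ with probability at most $(g/N_d)^2$, so $\mathbb E[Z]\le g^2Q(S_d)/N_d$. Now combine (1) with Theorem 3.1, using $\sum_{x\in A}U_t(o,x)\ge gu$ in the term that contains $Z$. ∎

For the lower bound, let $q(m)$ be the probability, over both the goals and the walk, that one walk finds a goal within $m$ steps. Define the *weight* of level $d$ as

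$$w_d=\sum_{n\ge1}\frac{\mathbb P[|X_n|=d]}n.$$

**Theorem 3.3.** *If $q(m)\le\lambda m$ for all $m$, then for every $t$,*

$$\mathbb E[R_t]\ge\frac1{2\lambda}\qquad\text{and}\qquad \mathbb E[R_t]\ge\frac{1-q(t)}\lambda.$$

*The hypothesis always holds with $\lambda=gw_d/N_d$.*

*Proof.* The first $m$ steps of RRW consist of walks whose lengths sum to $m$. By the union bound, they find a goal with probability at most $\lambda m$. Hence

$$\mathbb E[R_t]\ge\sum_{m\ge0}\max(1-\lambda m,0)\ge\frac1{2\lambda}.$$

Next, $\mathbb E[s_A]=q(t)$. Thus (1) and Jensen's inequality give $\mathbb E[R_t]\ge t(1-q(t))/q(t)\ge(1-q(t))/\lambda$.

Finally, each vertex of $S_d$ is a goal with probability $g/N_d$, so

$$q(m)\le\frac g{N_d}\sum_{n=1}^m\mathbb P[|X_n|=d]\le\frac{gw_d}{N_d}\,m.\qquad∎$$

The weight $w_d$ therefore limits RRW at level $d$ for all restart depths at once. We now show that the levels share a logarithmic total weight. The proof uses the spectral embedding argument of Lyons and Oveis Gharan (2018).

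**Lemma 3.4.** *We have $\sum_{d=1}^Dw_d\le3\ln D+O(1)$. If $G$ has polynomial growth, then $\sum_{d=1}^Dw_d\le2\ln D+O(1)$.*

*Proof.* The sum is at most $\sum_{n\ge1}\mathbb P[|X_n|\le D]/n$. Under polynomial growth, (P2) gives $\mathbb P[|X_n|\le D]\le C(D^2/n)^{k/2}$. The terms with $n>D^2$ then contribute $O(1)$, and the others contribute at most $2\ln D+1$. By the same reasoning, the general claim follows from

$$\mathbb P[|X_n|\le D]\le C(D^3/n)^{1/6}.\tag{2}$$

Let $r=\lfloor(n/(2b\ln(b+1)))^{1/3}\rfloor$. If $r<D$, then (2) is trivial for a suitable $C$, so assume $r\ge D$. Put $\delta=1/(2br^2)$. Then $\delta n\ge r\ln(b+1)\ge\ln M_r$.

The transition operator $P$ is self-adjoint on square-summable functions. Let $\Pi$ be its spectral projection onto $[1-\delta,1]$, and let $f_x=\Pi\mathbf 1_x$. By transitivity, $\mu=\|f_x\|^2$ does not depend on $x$. Therefore

$$\frac1b\sum_{y\sim x}\|f_x-f_y\|^2=2\langle f_x,(I-P)f_x\rangle\le2\delta\mu.$$

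So $\|f_x-f_y\|\le\sqrt\mu/r$ across every edge. For $|x|\le r$ we obtain $\|f_x-f_o\|^2\le\mu$, and hence $f_o(x)=\langle f_o,f_x\rangle\ge\mu/2$. Summing squares gives $\mu\ge M_r\mu^2/4$, that is, $\mu\le4/M_r$.

Let $\nu$ be the spectral measure of $P$ at $o$. Then $p_j(o,o)=\int_{-1}^1z^j\,d\nu$ and $\nu([1-\delta,1])=\mu$, so

$$p_{2n}(o,o)\le\int_{-1}^1|z|^{2n-1}d\nu\le2\int_0^1z^{2n-1}d\nu\le2\mu+2e^{-\delta n}\le\frac{10}{M_r}.$$

The second inequality holds because $p_{2n-1}(o,o)\ge0$.

Consider balls of radius $D$ centred at levels $0,2D+1,2(2D+1),\dots$, up to level $r-D$. They are disjoint and there are at least $r/(4D)$ of them, so $M_r\ge M_Dr/(4D)$. By Cauchy–Schwarz,

$$\mathbb P[|X_n|\le D]^2\le M_D\,p_{2n}(o,o)\le40D/r,$$

which proves (2). ∎

These results tie the crossover point to the growth of the graph.

**Theorem 3.5.** *With the convention $1/\infty=0$,*

$$\sum_{d=1}^D\frac{\ln(M_d/M_{d-1})}{g^*(d)}\le6(b+1)\ln D+O(1).$$

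*In particular:*

1. *If the crossover point is bounded, then $G$ has polynomial growth.*
2. *If $G$ has exponential growth, then $g^*(d)\ge cd$ for infinitely many $d$.*

*Proof.* If $g^*(d)$ is finite, then Theorem 3.3 and $B\le M_d$ give $M_d\ge N_d/(2g^*(d)w_d)$. Since $M_d\le(b+1)M_{d-1}$,

$$\ln\frac{M_d}{M_{d-1}}\le\frac{N_d}{M_{d-1}}\le(b+1)\frac{N_d}{M_d}\le2(b+1)g^*(d)w_d.$$

Lemma 3.4 now gives the inequality. If $g^*(d)$ is bounded for large $d$, the sum telescopes to give $\ln M_D=O(\ln D)$. This is the first consequence.

For the second, $M_{d+d'}\le M_dM_{d'}$ implies $\ln M_d=vd+o(d)$, where $v>0$. Suppose $g^*(d)\le\varepsilon d$ for all large $d$. Then the levels in $(2^{j-1},2^j]$ contribute at least $(1-o(1))v/(2\varepsilon)$ to the sum. Taking $D=2^J$ and $J\to\infty$ forces $\varepsilon\ge v/(12(b+1)\ln2)$. ∎

## 4 Comparing BrFS and RRW on Graphs of Polynomial Growth

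We begin with growth degree at least 3, where the goals need not even be placed at random.

**Theorem 4.1.** *Let $G$ have growth degree $k\ge3$. For large $d$ and every set $A\subseteq S_d$ of $g$ goals,*

$$\mathbb E[R_{d^2}\mid A]\le1+Cd^kg^{2/k-1}.$$

*Consequently, the crossover point is bounded.*

*Proof.* Summing (P2) over $n$ gives

$$U(x,y)\le C(1+\operatorname{dist}(x,y))^{2-k},\qquad U_{d^2}(o,x)\ge cd^{2-k}\ \text{ for }x\in S_d.\tag{3}$$

Fix $x$ and group the vertices $y$ by their distance from $x$, in powers of two. By (P1) and (3), those within distance $r\ge1$ contribute at most $Cr^2$ to $\sum_{y\in A}U(x,y)$. The remaining goals contribute at most $Cgr^{2-k}$. Taking $r=g^{1/k}$ gives

$$Q(A)\le C|A|^{2/k}.\tag{4}$$

The runtime bound follows from (1), (3), (4), and Theorem 3.1. Since $M_{d-1}\ge cd^k$, it is below $M_{d-1}$ once $g$ exceeds a constant.

It remains to check that level $d$ has room for that many goals. An unrestarted walk reaches $S_d$ almost surely, so $1\le\sum_{x\in S_d}U(o,x)\le CN_dd^{2-k}$. Hence $N_d\to\infty$. ∎

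In lower degrees, the walk revisits vertices too often.

**Theorem 4.2.** *For all large $d$, we have $g^*(d)=\infty$ if $G$ has growth degree 1, and $g^*(d)\ge c\ln d$ if $G$ has growth degree 2.*

*Proof.* Let $k=1$. By (P1) and (P2), $\mathbb E|X_n|^2\le Cn$. If the walk first reaches level $d$ at a time $j\le m$, then $|X_m|\ge d/2$ or $\operatorname{dist}(X_j,X_m)\ge d/2$. By Markov's inequality and the strong Markov property, each event has probability at most $Cm/d^2$. Theorem 3.3 then gives $\mathbb E[R_t]\ge cd^2>M_d$ for all $g$ and $t$.

Now let $k=2$, $x\in S_d$, and $m\ge d$. By the Markov property, the walk visits $x$ within $m$ steps with probability at most $U_{2m}(o,x)/U_m(x,x)$. By (P2), $p_n(o,x)\le C/d^2$ for all $n$, and $U_m(x,x)\ge c\ln d$. Thus $q(m)\le Cgm/(d^2\ln d)$. This also holds for $m<d$, where $q(m)=0$. Theorem 3.3 gives $\mathbb E[R_t]\ge cd^2\ln d/g$, while $B\le Cd^2$. ∎

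Theorems 3.5, 4.1, and 4.2 together give our main result.

**Corollary 4.3.** *The crossover point is bounded if and only if $G$ has polynomial growth of degree at least 3.*

We next ask how small the bound can be. Let $k\ge3$, fix $g$, and let $t=\Theta(d^2)$. By (P2), Corollary 3.2 applies with $u=\Theta(d^{2-k})$. By (4), its last term is $O(d^kN_d^{2/k-1})$. Therefore

$$\mathbb E[R_t]\le U(o,o)\,\mathbb E\Big[\frac t{\sum_{x\in A}U_t(o,x)}\Big]+o(d^k).\tag{5}$$

**Theorem 4.4.** *For $k\ge3$, let $\gamma_k$ be the minimum of $\limsup_dg^*(d)$ over all $G$ of growth degree $k$, with any finite $b$. Then $\gamma_k\ge k/2$, and $\gamma_k=(1+o(1))k/2$ as $k\to\infty$.*

*Proof.* Fix $G$ and let $\gamma=\limsup_dg^*(d)$, which is an integer. For large $d$, take $g=g^*(d)\le\gamma$. By (3), $q(t)\le C\gamma d^{2-k}=o(1)$ uniformly in $t$. The second bound of Theorem 3.3 gives $M_d\ge(1-o(1))N_d/(\gamma w_d)$. Since $N_d/M_d\to0$,

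$$\ln\frac{M_d}{M_{d-1}}=(1+o(1))\frac{N_d}{M_d}\le(1+o(1))\gamma w_d.$$

Summing over $d\le D$ and applying Lemma 3.4 gives $k\ln D\le(2\gamma+o(1))\ln D$. Hence $\gamma\ge k/2$.

For the matching example, fix integers $m>\sqrt k$ and $L\ge1$. Take the vertex set $\mathbb Z^k\times\{1,\dots,L\}$, and join $(x,i)$ to $(y,j)$ whenever $0<\|x-y\|_2\le m$. This graph is vertex-transitive with growth degree $k$. The $\mathbb Z^k$ component performs an aperiodic walk whose step covariance is $\sigma^2I$ for some $\sigma$. The label is uniform after every step, so $U(o,o)\to1$ as $L\to\infty$ with $m$ fixed.

Let $r=dm$, and let $\omega_k=\pi^{k/2}/\Gamma(k/2+1)$ be the volume of the unit ball. Vertices at level $d$ have $\|x\|_2\le r$. For $d\ge3$, vertices with $\|x\|_2\le(d-1)(m-\sqrt k)$ have level below $d$. To see this, cut the segment from $0$ to $x$ into $d-1$ equal parts and round the endpoints to the lattice. Thus

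$$M_{d-1}\ge(1-o(1))\,L\omega_kr^k(1-\sqrt k/m)^k.\tag{6}$$

Let $Y$ have the Gamma distribution with shape $k/2-1$ and scale 1. Put

$$a=\Big(\frac k2-1\Big)(1-k^{-1/3}),\qquad \beta_k=\frac{(k/2)(k/2-1)}{a\,\mathbb P[Y>a]},\qquad t=\Big\lfloor\frac{r^2}{2\sigma^2a}\Big\rfloor.$$

Both the mean and the variance of $Y$ are $k/2-1$. Chebyshev's inequality therefore gives $\beta_k=(1+o(1))k/2$ as $k\to\infty$.

Now fix $k$ and let $d\to\infty$. By the local central limit theorem, uniformly over $z\in S_d$,

$$U_t(o,z)\ge\frac{1-o(1)}L\int_0^t(2\pi\sigma^2s)^{-k/2}e^{-r^2/(2\sigma^2s)}\,ds=\frac{(1-o(1))\,t}{\beta_kL\omega_kr^k}.\tag{7}$$

The equality follows from the substitution $y=r^2/(2\sigma^2s)$. Lines (5), (6), and (7) give

$$\limsup_{d\to\infty}\frac{\mathbb E[R_t]}{M_{d-1}}\le\frac{U(o,o)\,\beta_k}{g\,(1-\sqrt k/m)^k}.$$

For $g=\lfloor\beta_k\rfloor+1$, the right side is below 1 if we choose $m$ large and then $L$ large. ∎

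We now turn to the usual grids, in which a step changes one coordinate by $\pm1$.

**Theorem 4.5.** *On $\mathbb Z^3$, we have $g^*(d)\le8$ for all large $d$.*

*Proof.* Take $t=d^2$ and $g=8$. The local central limit theorem gives $d\,U_t(o,x)\ge(1-o(1))\varphi(\|x\|_2^2/d^2)$ uniformly on $S_d$, where

$$\varphi(y)=\int_0^1\Big(\frac3{2\pi s}\Big)^{3/2}e^{-3y/(2s)}\,ds=\frac3{2\pi\sqrt y}\operatorname{erfc}\sqrt{3y/2}.$$

The values $\|x\|_2^2/d^2$ of the eight goals converge in law to independent variables $Y_1,\dots,Y_8$. Each is the squared norm of a uniform point in the triangle spanned by the three unit vectors. So $Y_i\in[1/3,1]$, with mean $1/2$, second moment $4/15$, and variance $1/60$.

As a mixture of exponentials, $\varphi$ is log-convex. Hence $\varphi(y)\ge\varphi(1/2)e^{-\theta(y-1/2)}$, where $\theta=-\varphi'(1/2)/\varphi(1/2)$. From $\operatorname{erfc}(\sqrt3/2)>0.22$ we get

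$$\varphi(1/2)>0.148,\qquad \theta=1+\frac{\sqrt{3/\pi}\,e^{-3/4}}{\operatorname{erfc}(\sqrt3/2)}<3.1.$$

It follows that

$$\mathbb E\Big[\frac1{\sum_i\varphi(Y_i)}\Big]\le\frac{\big(\mathbb E\,e^{\theta(Y_1-1/2)/8}\big)^8}{8\varphi(1/2)}\le\frac{e^{\theta^2/480}}{8\varphi(1/2)}<0.863.$$

The first step is the inequality of arithmetic and geometric means. The second uses $e^z\le1+z+z^2$ for $|z|\le1$.

On $\mathbb Z^3$, $U(o,o)<1.517$ (Watson 1939). So (5) gives $\mathbb E[R_t]\le(1.31+o(1))d^3$, whereas $M_{d-1}=(4/3+o(1))d^3$. ∎

**Theorem 4.6.** *On $\mathbb Z^2$, we have $g^*(d)=\Theta(\log d)$.*

*Proof.* Theorem 4.2 gives the lower bound. For the upper bound, note that $N_d=4d$ and $M_{d-1}=(2+o(1))d^2$. We will use $t=d^2$ and $g=\lceil K\ln d\rceil$.

*Claim.* There is an absolute constant $c_0>0$ with the following property. Fix $0<\alpha\le1/2$, put $r=\lfloor\alpha d\rfloor$, and take $K$ large in terms of $\alpha$. With probability $1-O(1/d)$ over $A$, a walk from any vertex within distance $r$ of $S_d$ finds a goal within $r^2$ steps with probability at least $c_0$.

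To prove this, fix $z\in S_d$ and put $n=\lceil\ln d\rceil$. The set $S_d$ is a diamond. Take $4n$ consecutive blocks of $\lfloor r/(4n)\rfloor$ vertices along one of its sides, starting at $z$, and keep the $2n$ odd-numbered blocks.

Any $n$ blocks cover at least a fraction $\alpha/20$ of $S_d$. So the probability that some $n$ kept blocks contain no goal is at most $4^n(1-\alpha/20)^g$. This is at most $d^{-2}$ for large $K$. By the union bound, with probability $1-O(1/d)$ we can choose for every $z$ a set $A_z$ of $n$ goals from distinct kept blocks.

By (P2), $U_{r^2}(x,x)\le C\ln d$. For distinct $x,y\in A_z$, it also gives $U_{r^2}(x,y)\le C\ln(4r/\operatorname{dist}(x,y))$. The $i$-th member of $A_z$ on either side of $x$ is at distance at least $cir/n$. Therefore

$$Q_{r^2}(A_z)\le C\ln d+C\sum_{i=1}^n\ln(Cn/i)\le Cn.$$

If $y$ is within distance $r$ of $z$, then each $x\in A_z$ is within $3r$ of $y$, so $U_{r^2}(y,x)\ge c$. For large $d$, none of these constants depends on $\alpha$. Theorem 3.1 now proves the claim.

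Apply the claim at the $J$ scales $r_j=\lfloor\eta^{J+1-j}d\rfloor$ for $j=1,\dots,J$, where $\eta\le1/2$. Suppose $A$ satisfies it at all of them. Once the walk first reaches some $z\in S_d$, divide its next steps into phases of lengths $r_1^2,\dots,r_J^2$. These take at most $2\eta^2d^2$ steps in total.

At most $2\eta^2r_j^2$ of these steps precede phase $j$. By Chebyshev's inequality, that phase starts farther than $r_j$ from $z$ with probability at most $4\eta^2$. So all phases fail with probability at most $(1-c_0)^J+4J\eta^2$. Choose $J$ large and then $\eta$ small to make this less than $0.01$.

The level of $(x_1,x_2)$ is $\max(|x_1+x_2|,|x_1-x_2|)$, and the sum and difference perform independent $\pm1$ walks. Let $W$ be a standard normal variable. By the central limit theorem, the walk reaches level $d$ within $(1-2\eta^2)d^2$ steps with probability at least

$$1-\mathbb P\big[|W|<(1-2\eta^2)^{-1/2}\big]^2-o(1).$$

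Since $\mathbb P[|W|<1]<0.683$, this exceeds $0.53$ for small $\eta$ and large $d$. Hence $s_A\ge0.53\cdot0.99>0.52$.

For the remaining goal sets, Theorem 3.1 applied to a single goal gives $s_A\ge c/\ln d$. They have total probability $O(1/d)$. By (1),

$$\mathbb E[R_t]\le(1/0.52+o(1))d^2<M_{d-1}.\qquad∎$$

These upper bounds use walks much longer than the goal level, and this is necessary. On any $G$ of polynomial growth, (P2) gives $s_A\le CtM_de^{-d^2/(Ct)}$. If $t\le cd^2/\ln d$ for a small enough $c$, this is $o(1/M_d)$. By (1), RRW then loses for large $d$ even if every vertex at level $d$ is a goal.

## 5 Comparing BrFS and RRW on Hyperbolic Groups

We now consider graphs that resemble trees. Here the crossover point depends on whether the walk spreads evenly over each level.

**Theorem 5.1.** *Let $G$ be a Cayley graph of a non-elementary hyperbolic group.*

1. *If $h=\ell v$, then $g^*(d)=\Theta(d)$.*
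2. *If $h<\ell v$, then $g^*(d)=e^{\Theta(d)}$.*

*The second case applies whenever the group is not virtually free.*

*Proof.* The last sentence is part of (H4).

In Case 1, (H1) and (H4) give $\sum_{x\in S_d}U(o,x)\le C$ for every $d$. Reaching level $d$ takes at least $d$ steps, so $w_d\le C/d$. Theorem 3.3 then gives $g^*(d)\ge N_d/(2M_dw_d)\ge cd$.

For the upper bound, take $t=Kd$ with $K$ a large integer constant. By (H2), the terms of $U(o,x)$ with $n>t$ sum to $o(e^{-vd})$. So $U_t(o,x)\ge ce^{-vd}$ on $S_d$. Any two vertices of $S_d$ are within distance $2d$, so transitivity gives

$$Q(S_d)\le\sum_{|y|\le2d}U(o,y)\le Cd.$$

By Corollary 3.2, $\mathbb E[R_t]\le1+Cde^{vd}/g+Cgd^2$. This is below $M_{d-1}$ when $g$ is a large enough constant multiple of $d$.

In Case 2, we show that the walk almost always crosses level $d$ inside an exponentially small part of it. Choose $0<\varepsilon<\ell$ with $(h+2\varepsilon)/(\ell-\varepsilon)<v$. Then choose $m$ with $H(X_m)\le(h+\varepsilon)m$.

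For a given $n$, let $j=\lfloor n/m\rfloor$. The vertex $X_n$ is within distance $m$ of the product $Y_1\cdots Y_j$, where the $Y_i$ are the independent increments of the walk over blocks of $m$ steps. Call a sequence $(y_1,\dots,y_j)$ *typical* if

$$\prod_ip_m(o,y_i)\ge e^{-(h+2\varepsilon)jm}.$$

There are at most $e^{(h+2\varepsilon)n}$ typical sequences. Let $T_n$ be the set of vertices within distance $m$ of their products. The variables $-\ln p_m(o,Y_i)$ are independent and bounded, with mean $H(X_m)$. By Hoeffding's inequality, there is $\kappa>0$ such that

$$|T_n|\le M_me^{(h+2\varepsilon)n},\qquad \mathbb P[X_n\notin T_n]\le Ce^{-\kappa n}.$$

Put $n_0=d/(\ell-\varepsilon)\ge d$ and $T=\bigcup_{n\le n_0}T_n$. After decreasing $\kappa$ if needed,

$$|T|\le Ce^{(v-\kappa)d},\tag{8}$$

$$\sum_{x\in S_d\setminus T}U(o,x)\le\sum_{d\le n\le n_0}\mathbb P[X_n\notin T_n]+\sum_{n>n_0}\mathbb P[|X_n|\le(\ell-\varepsilon)n]\le Ce^{-\kappa d}.\tag{9}$$

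Line (8) follows from the choice of $\varepsilon$. Line (9) splits the visits to $S_d\setminus T$ by their time and uses (H3) for the late ones.

Suppose $g\le e^{\kappa d/2}$. By (8) and (H1), $A$ meets $T$ with probability $o(1)$. By (9), the mean of $\sum_{x\in A\setminus T}U(o,x)$ is at most $Ce^{-\kappa d/2}/N_d$. We also have $s_A\le\sum_{x\in A}U(o,x)$ for every $t$. So by Markov's inequality, $s_A\le Ce^{-\kappa d/2}/N_d$ with probability at least $1/2$. Then (1) gives

$$\mathbb E[R_t]\ge cN_de^{\kappa d/2}>M_d$$

for large $d$ and every $t$. Hence $g^*(d)>e^{\kappa d/2}$.

Finally, if $g=N_d$ and $t=\lceil2d/\ell\rceil$, then (H3) gives $s_A\to1$, so $\mathbb E[R_t]=O(d)$. Hence $g^*(d)\le N_d=e^{O(d)}$. ∎

Both cases occur with $b=3$. The undirected 3-regular tree has $U(o,x)=2^{1-|x|}$ and $v=\ln2$, so its crossover point is linear.

For the other case, take $m\ge4$ and tile the hyperbolic plane by regular $2m$-gons, three at each vertex. The resulting graph is a Cayley graph of a triangle reflection group, which is hyperbolic and not virtually free. Its shortest cycles have length $2m$, so no search confined to levels below $m$ can tell it from the tree. Yet for each fixed $m$, its crossover point is exponential in $d$.

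## 6 Discussion and Future Work

The number of transpositions does not predict the crossover point. Long cycles can raise it from linear to exponential, while the many short cycles of $\mathbb Z^3$ lower it to a constant. The proofs point to two other quantities: how often a walk revisits vertices, and how evenly it covers the goal level.

In practice, this suggests judging RRW on grid-like plateaus only with long walks. On a directed tree with all goals at level $d$, steps beyond $d$ are wasted. Under polynomial growth, any restart depth proportional to $d$ eventually loses to BrFS, while depth $d^2$ can win with few goals.

Our comparison counts goals and not their density. The density needed is exponentially small on a regular tree and polynomially small on $\mathbb Z^3$, so in that sense the tree remains more favourable to RRW. Our results are also asymptotic, and we give no explicit level from which eight goals suffice.

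The closest earlier work is that of Platnick and Valenzano (2024), whose model and notion of crossover we use. Platnick et al. (2025) give a sufficient condition for RRW to win on any graph in terms of its success probability. They turn it into a number of goals for trees, and discuss transpositions informally. Nakhost and Müller (2012) analyze random walks through their probability of progress toward a goal. Everitt and Hutter (2015) compare BrFS with depth-first search.

For a single goal on $\mathbb Z^k$, Janson and Peres (2012) found the sharp asymptotics of the hitting time under the best restart rule that knows where the goal is. The orders are $d^2\log d$ for $k=2$ and $d^k$ for $k\ge3$. The single-goal orders behind Theorems 4.1 and 4.2 were therefore known on grids. Evans and Majumdar (2014) study a continuous analogue. Measuring a restart policy by $q(m)/m$, as in Theorem 3.3, is due to Luby, Sinclair, and Zuckerman (1993). The comparison of a random walk with the uniform distribution through $h\le\ell v$ goes back to Guivarc'h (1980) and Vershik (2000), and Theorem 5.1 rests on the rigidity results in (H4). To our knowledge, the growth inequality of Theorem 3.5 and the crossover results derived here are new.

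Several questions remain. We proved the logarithmic upper bound for the square grid, and do not know whether it holds for every vertex-transitive graph of quadratic growth. For general exponential growth, our linear lower bound holds at infinitely many levels, and it may hold at all large ones. It would also be useful to extend the analysis to directed graphs with transpositions and to walks that use move pruning.
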